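\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{teo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Pn}{\mathbb P^n}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Hd}{\mathcal H^{r,n}_{(d)}}
\newcommand{\muav}{\mu^{r,2}_{F,Av}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Mean}{\mathrm{Mean}}
\newcommand{\ddc}{\mathrm{dd}^c}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Lev}{\mathcal L}
\newcommand{\Cone}{\mathcal P}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

\title{Lower bounds for the average conditioning of underdetermined polynomial systems}
\author{Claude}
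\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Gaussian system of $r$ homogeneous equations in $n+1$ complex variables, Carrasco showed that the squared Frobenius condition number, averaged over the zero set, has expected value $(N-1)r/(n-r+1)$, where $N$ is the number of coefficients. We prove that, for equations of equal degree, the average of every nonsingular system is at least $1-Cr\sqrt{(\log n)/n}$ times this value, with $C$ an absolute constant. So for $r=o(\sqrt{n/\log n})$ a random system is asymptotically as well conditioned as the best one, whatever the common degree. For one equation we obtain the explicit lower bound $N/(\sqrt n+\sqrt3)^2$. For arbitrary degrees with $r\max d_i=o(n)$ we find the asymptotic value of the optimum. Examples show that restrictions on the degrees and on $r$ are needed.
\end{abstract}

\section{Introduction}

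The cost of approximating the solutions of a polynomial system by Newton's method is governed by a condition number. For systems with fewer equations than unknowns, this theory was started by Shub--Smale \cite{SS4} and continued by D\'egot \cite{Degot} and Beltr\'an--Pardo \cite{BP}, who bounded the condition number of a random system. Carrasco \cite{Car} then computed its second moment exactly in the Frobenius norm, extending the formula of Armentano et al.\ \cite{ABBCS} for square systems.

An expected value guarantees that some system is at least that well conditioned. In this article we ask how much can be gained by changing the probability distribution, or by designing the system with care.

For one polynomial in one variable, the search for well conditioned examples goes back to Shub--Smale \cite{SS3}. Beltr\'an et al.\ \cite{BEMO} proved that the least possible value of the largest condition number at a root has the order of the square root of the degree. In several variables, the only general lower bound we have found in the literature is the elementary pointwise one (see Blum et al.\ \cite[Chapter 12]{BCSS}), which does not grow with the degree.

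We show that for few equations of equal degree in many variables, asymptotically nothing can be gained. Up to a factor tending to $1$, Carrasco's expected value is a lower bound for each individual system. The statement requires some notation, which we take from \cite{Car}.

\subsection{Preliminaries}

Let $1\le r\le n$ and $m\coloneqq n-r$. Given positive degrees $(d)=(d_1,\dots,d_r)$, we write $\Hd$ for the space of systems $h=(h_1,\dots,h_r)$, where $h_i$ is a complex form of degree $d_i$ in $x_0,\dots,x_n$. Its dimension is
$$
N=\sum_{i=1}^r\binom{n+d_i}{d_i}.
$$
It carries the unitarily invariant Bombieri--Weyl norm
$$
\|h\|^2=\sum_{i=1}^r\|h_i\|^2,\qquad
\Big\|\sum_{|\alpha|=d}a_\alpha x^\alpha\Big\|^2=\sum_{|\alpha|=d}\frac{\alpha_0!\cdots\alpha_n!}{d!}\,|a_\alpha|^2 .
$$
A Gaussian system is one with density $\pi^{-N}e^{-\|h\|^2}$.

The space $\Pn=\mathbb P(\C^{n+1})$ has the Fubini--Study metric. We represent its points by unit vectors $x$ and identify the tangent space at $x$ with $x^\perp$.

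Let $V_h\subset\Pn$ be the zero set of $h$. Let $\Sigma$ be the set of systems for which $Dh(x)$ has rank less than $r$ at some $x\in V_h$. For $h\notin\Sigma$, the set $V_h$ is a complex submanifold of dimension $m$, and $\nu_h$ denotes its volume measure, normalized to have mass $1$.

\subsection{Condition Number}

For $h\notin\Sigma$, the Frobenius condition number at $x\in V_h$ and its second moment over the zero set are
$$
\mu_F^r(h,x)\coloneqq\|h\|\,\big\|Dh(x)^\dagger\diag(d_i^{1/2})\big\|_F,
\qquad
\muav(h)\coloneqq\int\mu^r_F(h,x)^2\dd\nu_h(x),
$$
where $\dagger$ is the Moore--Penrose inverse. Theorem 1 and Corollary 1 of \cite{Car} state that, for a Gaussian system,
\begin{equation}\label{eq:mean}
\E\left(\frac{\muav(h)}{\|h\|^2}\right)=\frac{r}{m+1},
\qquad
\Mean\coloneqq\E\big(\muav(h)\big)=\frac{(N-1)r}{m+1}.
\end{equation}
We compare this with the optimal value
$$
\Opt\coloneqq\inf_{h\in\Hd\setminus\Sigma}\muav(h).
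$$
Both numbers depend on $r$, $n$ and $(d)$, and $\Opt\le\Mean$.

\subsection{Main Results}

\begin{teo}[Main Theorem]\label{main}
There is an absolute constant $C$ with the following property. Let $n\geq2$ and $d_1=\dots=d_r=d$. Then every $h\in\Hd\setminus\Sigma$ satisfies
$$
\muav(h)\ \geq\ \left(1-Cr\sqrt{\frac{\log n}{n}}\right)\frac{(N-1)r}{n-r+1}.
$$
\end{teo}

The error term does not depend on $d$, which may be arbitrarily large compared with $n$. For a single equation the bound can be made explicit, and it is nontrivial in every dimension.

\begin{teo}\label{hyper}
Let $r=1$ and $n,d\geq1$. Then every $h\notin\Sigma$ satisfies
$$
\muav(h)\ \geq\ \left(\int\mu_F^1(h,x)^{-2}\dd\nu_h(x)\right)^{-1}\geq\ \frac{N}{(\sqrt n+\sqrt3)^2}.
$$
\end{teo}

Here $\Mean=(N-1)/n$. The third result is more elementary. It allows different degrees, and it is accurate when they are small compared with $n/r$.

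\begin{teo}\label{mixed}
For all $1\le r\le n$ and every list of degrees,
$$
\frac1{m+1}\left(\sum_{i=1}^r\binom{m+d_i}{d_i}^{1/2}\right)^2
\le\ \Opt\ \le\
\frac1{m+1}\left(\sum_{i=1}^r\binom{n+d_i}{d_i}^{1/2}\right)^2 .
$$
The ratio of the left side to the right side is at least $1-r\max_i d_i/(n+1)$.
\end{teo}

\begin{cor}\label{cor}
Let $d_1=\dots=d_r=d$, and let $n\to\infty$, with $r$ and $d$ depending on $n$ so that $r\min\{d,\sqrt{n\log n}\}=o(n)$. Then $\Opt/\Mean\to1$. Moreover, for a Gaussian system, $\muav(h)/\Opt\to1$ in probability.
\end{cor}

The following examples limit any strengthening of these statements.

\begin{prop}\label{examples}
\begin{enumerate}
\item[(a)] If all degrees are $1$, then $\Opt=r^2$. Hence $\Opt/\Mean\to1-c$ when $n\to\infty$ and $r/n\to c$.
\item[(b)] If $r=1$ and $d=2$, then $\Opt=(n+1)/2$, while $\Mean=(n+3)/2$.
\item[(c)] If $r=n$ and all degrees equal $d$, then $\Opt\le n^2(n+1)^{d-1}/d$. Hence $\Opt/\Mean=O(1/n)$ for fixed $d$.
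\item[(d)] If $r=2$ and $(d)=(1,d)$, then $\Opt/\Mean\le 2n/(n+d)$.
\end{enumerate}
\end{prop}

\begin{rmk}
By (d), Theorem \ref{main} does not extend to arbitrary lists of degrees. By (a), the conclusion $\Opt/\Mean\to1$ can hold for all $d$ only if $r=o(n)$. We do not know whether $r=o(n)$ is sufficient for all $d$. For $r=1$, Theorem \ref{hyper} and (b) place $\sup_d(1-\Opt/\Mean)$ between the orders $n^{-1}$ and $n^{-1/2}$.
\end{rmk}

\begin{rmk}
The case $n=1$ of Theorem \ref{hyper} gives back the lower bound of order $\sqrt d$ in \cite[Lemma 1.1]{BEMO}, which is proved there using logarithmic energy. The contribution here is the passage to many variables and several equations, with the asymptotically exact constant.
\end{rmk}

\section{Proof of the Main Results}

We need to show that the derivative of $h$ cannot be much larger on $V_h$ than it is on $\Pn$. The Levi form of its squared norm is bounded below in each of the $n$ complex directions, and the $m$ directions tangent to $V_h$ contribute nothing after integration. This lets us smooth the squared norm considerably at little cost, and then move the integral from $V_h$ to $\Pn$ one codimension at a time.

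Several ingredients are borrowed. Barthe and Cordero-Erausquin \cite{BC} prove a Gaussian correlation inequality with a semigroup that preserves plurisubharmonicity, and their argument suggested Section \ref{sec:smooth}. Smoothing by the heat kernel to bound the energy of points on a curve is due to Elkies (see Lang \cite[Chapter VI]{Lang}). The integrations by parts in Section \ref{sec:reg} are those behind the Chern--Levine--Nirenberg inequalities and the Lelong--Jensen formula (see Demailly \cite[Chapter III]{Dem}). The way a zero is isolated there comes from Smale's $\gamma$-theory (see \cite[Chapter 8]{BCSS}). Two local computations are postponed to Section \ref{sec:comp}.

\subsection{Geometric framework}

Let $\ddc=\frac{i}{2\pi}\partial\bar\partial$ and $\omega=\ddc\log\|x\|^2$, so that $\omega^n$ is the uniform probability measure on $\Pn$. The Levi form of a smooth real function $g$ is
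$$
\Lev g(x;v)\coloneqq\partial_t\partial_{\bar t}\,g([x+tv])\big|_{t=0},\qquad v\in x^\perp .
$$
It is the Hermitian form that corresponds to $\ddc g$, just as $\|v\|^2$ corresponds to $\omega$. We write $\Delta_Eg$ for its trace on a complex subspace $E\subset x^\perp$. The operator $\Delta\coloneqq\Delta_{x^\perp}$ is one quarter of the Laplace--Beltrami operator.

On $V_h$ we have $m\,\ddc g\wedge\omega^{m-1}=(\Delta_{T_xV_h}g)\,\omega^m$. So Stokes' theorem gives
\begin{equation}\label{eq:stokes}
\int\Delta_{T_xV_h}g\dd\nu_h=0,
\end{equation}
which is trivially true also for $m=0$.

Let $h$ be a form of degree $d$, or a system of such forms. Given $x$, choose unitary coordinates in which $x=e_0$. Let $h^{(k)}$ be the part of $h$ of degree $k$ in $x_1,\dots,x_n$, and put
$$
q_k(x)\coloneqq\|h^{(k)}\|^2,\qquad 0\le k\le d.
$$
These are smooth functions on $\Pn$, and
$$
\sum_kq_k=\|h\|^2,\qquad q_0(x)=\|h(x)\|^2,\qquad q_1(x)=\tfrac1d\,\|Dh(x)|_{x^\perp}\|_F^2 .
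$$
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:taylor}
\|h^{(k)}(x+y)\|^2\le\binom dk\,q_k(x)\,\|y\|^{2k},\qquad y\in x^\perp .
\end{equation}

From here to the end of Section \ref{sec:main}, all degrees equal $d$, and $h\notin\Sigma$ is scaled so that $\|h\|^2=\binom{n+d}{d}=N/r$. Define
$$
M(x)\coloneqq\frac{Dh(x)|_{x^\perp}}{\sqrt{nd}},\qquad X\coloneqq q_0,\qquad
\tau\coloneqq\|M\|_F^2=\frac{q_1}n,\qquad K\coloneqq\Big(\sum_{k=0}^d\frac{q_k}{n^{k}}\Big)^{1/2}.
$$
Then $K>0$ and $K^2\geq X+\tau$. On $V_h$ we have $Dh(x)x=0$, so
\begin{equation}\label{eq:muM}
\mu^r_F(h,x)^2=\frac{N}{rn}\,\|M(x)^\dagger\|_F^2,\qquad
\|M(x)^\dagger\|_F^2\geq\frac{r^2}{\tau(x)}.
\end{equation}
The inequality follows from $r=\operatorname{tr}(MM^\dagger)\le\|M\|_F\|M^\dagger\|_F$.

By Lemma \ref{flux}, $\int q_k\,\omega^n=\binom{n+k-1}{k}$ and $\Delta q_0=d(q_1-nq_0)$. Therefore
\begin{equation}\label{eq:basic}
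\Delta X=nd(\tau-X),\qquad \int X\,\omega^n=\int\tau\,\omega^n=1,
\end{equation}
and $\int K^2\omega^n\le(1-1/n)^{-n}\le4$ when $n\geq2$.

Finally, let $\Cone$ be the set of smooth functions $g\geq0$ on $\Pn$ such that
$$
\Lev g(x;v)\geq-3d\,g(x)\|v\|^2\qquad\text{for all $x$ and all $v\in x^\perp$}.
$$
It is a unitarily invariant convex cone, and $\tau\in\Cone$ by Lemma \ref{levi}.

\subsection{Smoothing by rotations}\label{sec:smooth}

Fix $S>0$. For a smooth function $g$, put $\overline g\coloneqq\int_0^\infty e^{-t}\exp\big(\frac{tS}{nd}\Delta\big)g\dd t$. Then
\begin{equation}\label{eq:res}
\Delta\overline g=\overline{\Delta g}=\frac{nd}S\,(\overline g-g).
\end{equation}
The Casimir operator of $U(n+1)$ acts on functions on $\Pn$ as a multiple of $\Delta$. Hence the heat semigroup of $\Pn$ is given by averaging against the heat kernel of the group, and $\overline g$ is an average of the functions $g\circ U$, $U\in U(n+1)$, for a probability measure of full support.

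It follows that $g\mapsto\overline g$ preserves $\Cone$ and preserves integrals against $\omega^n$. Also, $\overline g>0$ if $g\geq0$ and $g\not\equiv0$. By Jensen's inequality, $\overline{g^p}\le\overline g^{\,p}$ for $g>0$ and $0<p\le1$.

\begin{prop}\label{smooth}
Let $g\in\Cone$. Then
\begin{equation}\label{eq:smoothV}
\int g\dd\nu_h\le\Big(1+\frac{3rS}n\Big)\int\overline g\dd\nu_h .
\end{equation}
Moreover, let $\beta$ be a smooth closed semipositive $(1,1)$-form, let $0\le k<n$, and put $\nu_k=\beta^k\wedge\omega^{n-k}$. Then
\begin{align}
\frac{n-k}{nd}\,\ddc\overline g\wedge\beta^k\wedge\omega^{n-k-1}&\le\Big(\frac{\overline g-g}S+\frac{3k}n\,\overline g\Big)\nu_k,\label{eq:point}\\
\int g\dd\nu_k&\le\Big(1+\frac{3kS}n\Big)\int\overline g\dd\nu_k.\label{eq:smoothk}
\end{align}
\end{prop}

\begin{proof}
Let $E\subset x^\perp$ have codimension $k$. Since $\overline g\in\Cone$, the trace of its Levi form on the orthogonal complement of $E$ is at least $-3dk\,\overline g$. By \eqref{eq:res},
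\begin{equation}\label{eq:trace}
\frac1{nd}\,\Delta_E\overline g\le\frac{\overline g-g}S+\frac{3k}n\,\overline g .
\end{equation}
Taking $E=T_xV_h$ and using \eqref{eq:stokes}, we obtain \eqref{eq:smoothV}.

Now diagonalize $\beta$ at $x$ in an orthonormal basis $v_1,\dots,v_n$, with eigenvalues $b_j\geq0$. For a set $J$ of $k$ indices, let $b_J=\prod_{j\in J}b_j$, and let $E_J$ be spanned by the $v_j$ with $j\notin J$. At $x$,
\begin{align*}
\nu_k&=\binom nk^{-1}\sum_Jb_J\;\omega^n,\\
(n-k)\,\ddc\overline g\wedge\beta^k\wedge\omega^{n-k-1}&=\binom nk^{-1}\sum_Jb_J\,(\Delta_{E_J}\overline g)\;\omega^n .
\end{align*}
So \eqref{eq:point} follows from \eqref{eq:trace}. Its left side has integral zero, which gives \eqref{eq:smoothk}.
\end{proof}

This is already enough for one equation.

\begin{proof}[Proof of Theorem \ref{hyper}]
By \eqref{eq:basic} and \eqref{eq:res}, $\overline\tau=\overline X+(\overline X-X)/S$. On $V_h$ this equals $(1+1/S)\overline X$.

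The Poincar\'e--Lelong formula $\ddc\log X=[V_h]-d\cdot\omega$ gives
$$
\int\overline X\dd\nu_h=\int\overline X\,\omega^n+\frac1{nd}\int(\log X)\,\Delta\overline X\;\omega^n .
$$
The function $\Delta\overline X$ has the sign of $\overline X-X$, so $(\log X)\Delta\overline X\le(\log\overline X)\Delta\overline X$. The integral of the last function is nonpositive, by integration by parts. Hence $\int\overline X\dd\nu_h\le1$.

Applying \eqref{eq:smoothV} to $\tau$ with $S=\sqrt{n/3}$, we find
$$
\int\tau\dd\nu_h\le\Big(1+\frac{3S}n\Big)\Big(1+\frac1S\Big)=\frac{(\sqrt n+\sqrt3)^2}{n}.
$$
Since $\mu^1_F(h,x)^{-2}=n\tau(x)/N$, this is the second inequality of the theorem. The first is Jensen's inequality.
\end{proof}

\subsection{Double fibration for linear sections}\label{sec:cro}

Let $\Lambda\subset\Pn$ be a uniformly distributed projective subspace of dimension $r$. Crofton's formula says that, for every smooth $(r,r)$-form $\alpha$,
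\begin{equation}\label{eq:crofton}
\E\int_\Lambda\alpha=\int_{\Pn}\alpha\wedge\omega^{m}.
\end{equation}
Almost surely $\Lambda$ meets $V_h$ transversally in $d^r$ points. Let $x$ be one of them, chosen uniformly.

\begin{prop}\label{section}
The point $x$ has law $\nu_h$, and
$$
\E\Big(\big\|(M(x)|_{T_x\Lambda})^{-1}\big\|_F^2\ \Big|\ x\Big)=(m+1)\,\|M(x)^\dagger\|_F^2 .
$$
\end{prop}

\begin{proof}
The case $m=0$ is trivial. Otherwise write $\Lambda=\mathbb P(\ker A)$, where $A$ is a standard Gaussian $m\times(n+1)$ matrix. When $x\in V_h$ and $Ax=0$, split $A|_{x^\perp}=(A_1\,|\,A_2)$ according to $x^\perp=T_xV_h\oplus(T_xV_h)^\perp$.

Apply the double fibration formula \cite[Section 13.2]{BCSS} to the manifold $\{(A,x):x\in V_h,\ Ax=0\}$. The quotient of the normal Jacobians is $|\det A_1|^2$, whose Gaussian integral does not depend on $x$. Thus $x$ has law $\nu_h$. Given $x$, the pair $(A_1,A_2)$ has density proportional to $|\det A_1|^2e^{-\|A_1\|_F^2-\|A_2\|_F^2}$.

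The space $T_x\Lambda$ consists of the vectors $(-A_1^{-1}A_2u,u)$, and $\ker M=T_xV_h$. So the inverse of $M|_{T_x\Lambda}$ is $(-A_1^{-1}A_2M^\dagger,M^\dagger)$. Averaging its squared norm over $A_2$ gives $(1+\|A_1^{-1}\|_F^2)\|M^\dagger\|_F^2$.

The determinant of a standard Gaussian $k\times k$ matrix has mean square modulus $k!$. By Cramer's rule, the mean of $\|A_1^{-1}\|_F^2$ for the density above is therefore $m^2(m-1)!/m!=m$.
\end{proof}

\begin{rmk}
The proof uses only that $M$ is onto with kernel $T_xV_h$, so it applies to any list of degrees. For each $h\notin\Sigma$ it gives
$$
\frac{\muav(h)}{\|h\|^2}=\frac1{n-r+1}\;\underset{\Lambda}{\E}\left(\frac{\muav(h|_\Lambda)}{\|h|_\Lambda\|^2}\right),
$$
where $h|_\Lambda$ is a square system. Carrasco \cite[Proposition 1]{Car} found this relation between the Gaussian expectations and asked for the reason behind it. It holds system by system, and the restriction of a Gaussian system is again Gaussian.
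\end{rmk}

\subsection{A regularization of the zero set}\label{sec:reg}

For several equations we replace $\nu_h$ by a smooth measure built from a potential that is bounded below. Throughout this section $n\geq2$.

Fix a smooth convex function $\chi:\R\to\R$ with $\chi(t)=\max\{t,0\}$ for $|t|\geq1/2$. Note that $0\le\chi'\le1$. For $0<\eta\le1$ define
$$
w_\eta\coloneqq\chi\big(1+\log(X/\eta)\big),\qquad \beta_\eta\coloneqq\omega+\tfrac1d\,\ddc w_\eta .
$$
The function $w_\eta$ vanishes near $V_h$, so it is smooth on $\Pn$. It satisfies
\begin{equation}\label{eq:w}
0\le w_\eta\le\log\frac{e(X+1)}\eta .
\end{equation}
The closed form $\beta_\eta$ is semipositive, because $\ddc\log X\geq-d\cdot\omega$ outside $V_h$.

We test the measure $\beta_\eta^r\wedge\omega^m$ on powers of
$$
f\coloneqq\tau+\frac{2K^2+1}n .
$$
We have $\int f\,\omega^n\le1+9/n$, and $f^p\in\Cone$ for $1/2\le p\le1$ by Lemma \ref{levi}.

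\begin{prop}\label{upper}
Let $r\le n/2$ and $S\geq1$. Put $\lambda=2/S+6r/n$, $\delta=r\lambda$ and $p=1-\delta$, and assume $\delta\le1/2$. Then, for $0<\eta\le1$,
$$
\int f^p\,\beta_\eta^r\wedge\omega^m\le\Big(1+\frac{3rS}n\Big)\Big(1+\frac9n\Big)\Big(\frac{4enS}\eta\Big)^{\delta}.
$$
\end{prop}

\begin{proof}
Write $\nu_k=\beta_\eta^k\wedge\omega^{n-k}$ and $Q=4enS/\eta$. Since $\overline f\in\Cone$, we have $\Delta\overline f\geq-3nd\overline f$. By \eqref{eq:res} this gives $f\le(1+3S)\overline f\le4S\overline f$. As $X+1\le nf$, it follows from \eqref{eq:w} that
$$
e^{w_\eta}\le Q\,\overline f .
$$

Let $0\le k<r$ and $0<s\le1$. Concavity gives $\ddc(\overline f^{\,s})\le s\overline f^{\,s-1}\ddc\overline f$. Using \eqref{eq:point} and $n/(n-k)\le2$, we get
$$
\tfrac1d\,\ddc(\overline f^{\,s})\wedge\beta_\eta^k\wedge\omega^{n-k-1}\le\lambda\,\overline f^{\,s}\,\nu_k .
$$
We integrate by parts and use $w_\eta\geq0$:
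\begin{align*}
\int\overline f^{\,s}\dd\nu_{k+1}
&=\int\overline f^{\,s}\dd\nu_k+\frac1d\int w_\eta\,\ddc(\overline f^{\,s})\wedge\beta_\eta^k\wedge\omega^{n-k-1}\\
&\le\int(1+\lambda w_\eta)\,\overline f^{\,s}\dd\nu_k
\ \le\ Q^\lambda\int\overline f^{\,s+\lambda}\dd\nu_k .
\end{align*}
Apply this for $k=r-1,\dots,0$, with $s=p,p+\lambda,\dots,1-\lambda$ respectively. The result is
$$
\int\overline f^{\,p}\dd\nu_r\le Q^\delta\int\overline f\,\omega^n\le Q^\delta\Big(1+\frac9n\Big).
$$
To finish, apply \eqref{eq:smoothk} with $g=f^p$ and $k=r$, and use $\overline{f^p}\le\overline f^{\,p}$.
\end{proof}

Next we show that the regularized measure retains the contribution of every zero that is sufficiently isolated in a linear section. For a pair $(\Lambda,x)$ as in Section \ref{sec:cro}, let $\sigma>0$ be the least singular value of $M(x)|_{T_x\Lambda}$, and put
$$
R\coloneqq\frac{32K(x)^2}{\sigma^4},\qquad Y\coloneqq\tau(x)+\frac{K(x)^2}n .
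$$

\begin{prop}\label{lower}
For $0<p\le1$ and $0<\eta\le1$,
$$
\E\big(Y^p\,\mathbf 1_{\{R\le1/\eta\}}\big)\le e^{2/n}\int f^p\,\beta_\eta^r\wedge\omega^m .
$$
\end{prop}

\begin{proof}
Fix $\Lambda$ transversal to $V_h$, and a point $x\in\Lambda\cap V_h$ with $R\le1/\eta$. Parametrize $\Lambda$ near $x$ by $[x+y]$, where $y=z/\sqrt{nd}$, $z\in T_x\Lambda$ and $\|z\|\le1$. Put $\rho=1+\|y\|^2$ and $G(z)=h(x+y)$. Then
$$
X=\rho^{-d}\|G\|^2,\qquad 1\le\rho^d\le e^{1/n}<2 .
$$

\emph{Step 1: isolating the zero.} By \eqref{eq:taylor}, $\|h^{(k)}(x+y)\|^2\le n^{-k}q_k(x)\|z\|^{2k}/k!$. So the Cauchy--Schwarz inequality gives
$$
\|G(z)-M(x)z\|\le K(x)\Big(\sum_{k\geq2}\frac{\|z\|^{2k}}{k!}\Big)^{1/2}\le K(x)\|z\|^2 .
$$
Consider the ball $\|z\|\le\sigma/(2K(x))$. Its radius is at most $1/2$, because $\sigma^2\le\tau(x)\le K(x)^2$. In this ball $\|G(z)\|\geq\sigma\|z\|/2$. On its boundary, therefore, $X>1/R\geq\eta$.

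Let $\Omega_x$ be the connected component of $\Lambda\cap\{X<\eta\}$ that contains $x$. It lies inside the ball, and $x$ is the only zero of $h$ in its closure. In particular, different zeros with $R\le1/\eta$ have disjoint sets $\Omega_x$.

\emph{Step 2: a mean value inequality.} We claim that if $u$ is smooth and plurisubharmonic on $\|z\|<1$, then
\begin{equation}\label{eq:submean}
u(x)\le d^r\int_{\Omega_x}u\,\beta_\eta^r .
\end{equation}
For $0<\eta'<\eta$, let $\psi=(w_\eta+\log\eta)-(w_{\eta'}+\log\eta')$. This function is nonnegative, since $\chi'\le1$. It vanishes where $X\geq e^{-1/2}\eta$, so its restriction to $\Omega_x$ has compact support. Hence
$$
\int_{\Omega_x}u\,(\beta_\eta^r-\beta_{\eta'}^r)=\frac1d\sum_{j=0}^{r-1}\int_{\Omega_x}\psi\,\ddc u\wedge\beta_\eta^j\wedge\beta_{\eta'}^{r-1-j}\geq0 .
$$

The form $d\cdot\beta_{\eta'}$ has the potential $w_{\eta'}+d\log\rho$, which equals $\log\|G\|^2$ plus a constant where $X\geq\eta'$. There the form is pulled back from $\mathbb P^{r-1}$, so its $r$-th power vanishes. Thus the support of the positive measure $d^r\beta_{\eta'}^r$ in $\Omega_x$ shrinks to $x$ as $\eta'\to0$.

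The map $G$ is a system of holomorphic coordinates near $x$. For small $\eta'$, Stokes' theorem shows that the mass of this measure is the integral of $\mathrm d^c\log\|G\|^2\wedge(\ddc\log\|G\|^2)^{r-1}$ over a small sphere in these coordinates, which is $1$. Letting $\eta'\to0$ proves \eqref{eq:submean}.

\emph{Step 3: the test function.} Take
$$
u=\left(\frac{\|Dh(x+y)|_{x^\perp}\|_F^2}{nd}+\frac{\rho^dK([x+y])^2}n\right)^p .
$$
By Lemma \ref{levi}(a), the expression in parentheses is the squared norm of a holomorphic map without zeros. So $u$ is smooth and plurisubharmonic, and $u(x)=Y^p$.

We have $d\|y\|/\sqrt{nd}\le1/n$. With $\tau$ and $X$ evaluated at $[x+y]$, Lemma \ref{levi}(b) then gives
$$
\frac{\|Dh(x+y)|_{x^\perp}\|_F^2}{nd}\le\rho^d\Big(\tau^{1/2}+\frac{X^{1/2}}n\Big)^2\le\rho^d\Big(1+\frac1n\Big)\Big(\tau+\frac Xn\Big).
$$
As $X\le K^2$, it follows that $u\le e^{2/n}f^p$ on $\Omega_x$.

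Summing \eqref{eq:submean} over the zeros with $R\le1/\eta$, we obtain
$$
\frac1{d^r}\sum_{x\in\Lambda\cap V_h}Y^p\,\mathbf 1_{\{R\le1/\eta\}}\le e^{2/n}\int_\Lambda f^p\beta_\eta^r .
$$
It remains to take the expectation in $\Lambda$ and use \eqref{eq:crofton}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{sec:main}

Put $\varepsilon=r\sqrt{(\log n)/n}$. Below, $C_1,C_2,\dots$ are absolute constants. We may assume that $\varepsilon$ is smaller than a suitable absolute constant, since otherwise the theorem is trivial for large $C$. Then $n$ is large, $r^2\le n$ and $r/n\le\varepsilon$.

Let $I=\int\|M^\dagger\|_F^2\dd\nu_h$. By \eqref{eq:muM} we have $\muav(h)=NI/(rn)$. Also $Nr/n\geq(1-r/n)\Mean$. So it suffices to prove that $I\geq(1-O(\varepsilon))r^2$, and we may assume $I\le r^2$. Proposition \ref{section} then gives
\begin{equation}\label{eq:sigma}
\E(\sigma^{-2})\le(m+1)I\le n^2 .
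\end{equation}

Choose $S=\sqrt{n\log n}$, and let $\delta$ and $p=1-\delta$ be as in Proposition \ref{upper}. Then
$$
\frac{rS}n=\varepsilon,\qquad \delta=\frac{2\varepsilon+6\varepsilon^2}{\log n}\le\frac16 .
$$
Propositions \ref{upper} and \ref{lower}, with $\eta=1/t$, give
\begin{equation}\label{eq:key}
\E\big(Y^p\,\mathbf 1_{\{R\le t\}}\big)\le e^{C_1\varepsilon}\,t^\delta\qquad\text{for all }t\geq1 .
\end{equation}

We first use \eqref{eq:key} to show that $R$ is rarely large. Suppose $t<R\le2t$, with $t\geq1$. Then either $\sigma^{-2}>t^{1/4}$, or $K(x)^2>t^{1/2}/32$. In the second case $Y>t^{1/2}/(32n)$. By Markov's inequality, \eqref{eq:sigma} and \eqref{eq:key},
$$
\Prob(t<R\le2t)\le n^2t^{-1/4}+e^{C_1\varepsilon}(2t)^\delta(32n)^p\,t^{-p/2}\le C_2n^2t^{-1/4}.
$$
Here we used $p/2-\delta=(1-3\delta)/2\geq1/4$. Summing over $t=2^jn^{12}$, $j\geq0$, we see that the event $\mathcal G=\{R\le n^{12}\}$ has probability at least $1-C_3/n$.

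Now use \eqref{eq:key} again, with $t=n^{12}$. Since $\tau(x)\le Y$ and $\delta\log n=O(\varepsilon)$,
$$
\E\big(\tau(x)^p\,\mathbf 1_{\mathcal G}\big)\le e^{C_4\varepsilon}.
$$
H\"older's inequality gives
$$
\Prob(\mathcal G)^{1+p}\le\E\big(\tau(x)^p\,\mathbf 1_{\mathcal G}\big)\cdot\big(\E\,\tau(x)^{-1}\big)^p .
$$
As $p\geq5/6$ and $1/n\le\varepsilon$, we conclude that $\E\,\tau(x)^{-1}\geq1-C_5\varepsilon$. The point $x$ has law $\nu_h$, so \eqref{eq:muM} yields $I\geq(1-C_5\varepsilon)r^2$. \qed

\subsection{Proof of Theorem \ref{mixed}}

The degrees are now arbitrary, and $h\notin\Sigma$.

\emph{Lower bound.} Fix $i$. Apply Lemma \ref{flux} to the single form $h_i$, with $E=T_xV_h$, and put
$$
a_k=\int q_k\dd\nu_h,\qquad b_k=\int q_k^E\dd\nu_h,\qquad s_k=a_1+\dots+a_k .
$$
We have $a_0=b_0=0$ and $b_k\le ka_k$. By \eqref{eq:stokes}, $b_{k+1}=b_k+ma_k$ for $k<d_i$. Therefore $ka_k\geq b_k=ms_{k-1}$ for $2\le k\le d_i$, that is, $s_k\geq(1+m/k)s_{k-1}$. It follows that
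$$
\|h_i\|^2=s_{d_i}\geq a_1\prod_{k=2}^{d_i}\frac{m+k}k=\frac1{m+1}\binom{m+d_i}{d_i}\int\frac{\|Dh_i(x)\|^2}{d_i}\dd\nu_h .
$$

Since $Dh(x)Dh(x)^\dagger$ is the identity, the $i$-th column of $Dh(x)^\dagger$ has norm at least $\|Dh_i(x)\|^{-1}$. By Jensen's inequality,
$$
\muav(h)\geq\frac1{m+1}\Big(\sum_i\|h_i\|^2\Big)\Big(\sum_i\binom{m+d_i}{d_i}\|h_i\|^{-2}\Big).
$$
The Cauchy--Schwarz inequality gives the lower bound.

\emph{Upper bound.} Let $g$ be a Gaussian system, and let $c_i=\int d_i\|Dg(x)^\dagger e_i\|^2\dd\nu_g$. Choose $x$ with law $\nu_g$. By the double fibration argument in the proof of \cite[Proposition 4]{Car}, the matrix $A$ of $\diag(d_i^{-1/2})Dg(x)|_{x^\perp}$ has density proportional to $\det(AA^*)e^{-\|A\|_F^2}$. This density is invariant under permutations of the rows. So the $c_i$ have the same expectation, which is $1/(m+1)$ by \eqref{eq:mean}.

Put $h_i=t_ig_i$ with $t_i^2=\sqrt{c_i}/\|g_i\|$. The zero set is unchanged, and
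$$
\muav(h)=\Big(\sum_it_i^2\|g_i\|^2\Big)\Big(\sum_it_i^{-2}c_i\Big)=\Big(\sum_i\|g_i\|\sqrt{c_i}\Big)^2 .
$$
Hence $\Opt^{1/2}\le\sum_i\E(\|g_i\|\sqrt{c_i})\le\sum_i\big(\E\|g_i\|^2\cdot\E\,c_i\big)^{1/2}$, which is the upper bound.

Finally,
$$
\binom{m+d_i}{d_i}\Big/\binom{n+d_i}{d_i}=\prod_{j=1}^{d_i}\Big(1-\frac r{n+j}\Big)\geq1-\frac{rd_i}{n+1},
$$
which proves the statement about the ratio. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
For equal degrees, the right side in Theorem \ref{mixed} is $Nr/(m+1)\geq\Mean$. So $\Opt/\Mean\geq1-rd/(n+1)$. Together with Theorem \ref{main}, this gives $\Opt/\Mean\to1$. The nonnegative random variable $\muav(h)/\Opt-1$ has expectation $\Mean/\Opt-1$, so it tends to zero in probability.
\end{proof}

\section{Auxiliary computations}\label{sec:comp}

We prove here the two lemmas used above, and check the examples. In both lemmas, $h\neq0$ is a form of degree $d$ or a system of such forms.

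Given a complex subspace $E\subset x^\perp$, choose unitary coordinates in which $x=e_0$ and $E$ is spanned by $e_1,\dots,e_l$. Put
$$
q_k^E(x)\coloneqq\Big\langle\sum_{j=1}^lx_j\partial_jh^{(k)},\,h^{(k)}\Big\rangle .
$$
This is the squared norm of $h^{(k)}$ with each monomial weighted by its degree in $x_1,\dots,x_l$. So $0\le q_k^E\le kq_k$, with equality on the right when $E=x^\perp$.

\begin{lemma}\label{flux}
For $0\le k<d$,
$$
\Delta_E(q_0+\dots+q_k)=(d-k)\big(q_{k+1}^E-q_k^E-(\dim E)\,q_k\big).
$$
Consequently, $\int q_k\,\omega^n=\binom{n+k-1}k\binom{n+d}d^{-1}\|h\|^2$ for $0\le k\le d$.
\end{lemma}

\begin{proof}
We compute the Levi form at $e_0$ in the direction $e_1$. For $t\in\C$, the unitary matrix $U_t=\exp(te_1e_0^*-\bar te_0e_1^*)$ satisfies $[U_te_0]=[e_0+(t+O(|t|^3))e_1]$. Also
$$
h\circ U_t=\exp(tT-\bar tT^*)h,
$$
where $T=x_0\partial_1$, and $T^*=x_1\partial_0$ is its adjoint for the Bombieri--Weyl product.

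Let $P$ be the orthogonal projection onto the span of the monomials of degree at most $k$ in $x_1,\dots,x_n$. Then $(q_0+\dots+q_k)(U_te_0)=\|P(h\circ U_t)\|^2$. The required value of the Levi form is the coefficient of $|t|^2$ in this function, namely
$$
\|PTh\|^2+\|PT^*h\|^2-\big\langle(T^*T+TT^*)h,Ph\big\rangle=\|Th^{(k+1)}\|^2-\|T^*h^{(k)}\|^2 .
$$
The equality holds because $T$ lowers the degree in $x_1,\dots,x_n$ by one and $T^*$ raises it by one.

Now $T^*Tx^\alpha=(\alpha_0+1)\alpha_1x^\alpha$ and $TT^*x^\alpha=\alpha_0(\alpha_1+1)x^\alpha$. So the last expression equals
$$
(d-k)\big(q_{k+1}^{\C e_1}-q_k^{\C e_1}-q_k\big).
$$
Summing over the directions $e_1,\dots,e_l$ proves the formula.

Take $E=x^\perp$ and integrate over $\Pn$. This gives $(k+1)\int q_{k+1}\,\omega^n=(n+k)\int q_k\,\omega^n$. Together with $\sum_kq_k=\|h\|^2$, these relations determine the integrals.
\end{proof}

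\begin{lemma}\label{levi}
Fix a unit vector $x$. For $y\in x^\perp$ put $\rho=1+\|y\|^2$, and evaluate $X$, $\tau$ and $K$ at $[x+y]$.
\begin{enumerate}
\item[(a)] There is a holomorphic polynomial map $H$ with $\rho^dK^2=\|H(y)\|^2$.
\item[(b)] $\|Dh(x+y)|_{x^\perp}\|_F\le\rho^{d/2}\big(\sqrt{nd\,\tau}+d\,\|y\|\sqrt X\big)$.
\item[(c)] If $a\geq0$, $b>0$ and $1/2\le p\le1$, then $(\tau+aK^2+b)^p\in\Cone$. Also $\tau\in\Cone$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Regard each form as a symmetric $d$-linear form, so that the Bombieri--Weyl norm becomes the Hilbert--Schmidt norm. Let $\theta=1/n$. For a unit vector $\xi$, let $P_\xi$ be the orthogonal projection onto the span of the linear form $\langle\cdot,\xi\rangle$. Then
$$
K(\xi)^2=\big\langle(P_\xi+\theta(\mathrm{Id}-P_\xi))^{\otimes d}h,\,h\big\rangle .
$$
Write the operator as $((1-\theta)P_\xi+\theta\,\mathrm{Id})^{\otimes d}$ and expand. For every $\xi\neq0$ we get
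$$
\|\xi\|^{2d}K([\xi])^2=\sum_{j=0}^d\binom dj\theta^j(1-\theta)^{d-j}\,\|\xi\|^{2j}\,\big\|h(\underbrace{\xi,\dots,\xi}_{d-j},\cdot,\dots,\cdot)\big\|^2 .
$$
The right side is a sum of squared moduli of polynomials in $\xi$. Now take $\xi=x+y$.

(b) Let $\Pi_y$ be the orthogonal projection onto $(x+y)^\perp$, and let $B(y)=Dh(x+y)\Pi_y|_{x^\perp}$. By Euler's identity and by the definition of $\tau$,
\begin{equation}\label{eq:B}
B(y)w=Dh(x+y)w-\frac{d\,\langle w,y\rangle}{\rho}\,h(x+y),\qquad
\|B(y)\|_F^2\le nd\,\rho^{d-1}\tau .
\end{equation}
Since $\|h(x+y)\|^2=\rho^dX$, the triangle inequality gives (b).

(c) We claim that each of the functions $\varphi_1=\tau$, $\varphi_2=aK^2$, $\varphi_3=b$ admits a smooth real function $\ell_j(y)\le\varphi_j^{1/2}$, with equality at $y=0$, such that
$$
\Lev\ell_j(x;v)\geq-\tfrac{3d}2\,\ell_j(0)\qquad\text{for all unit }v\in x^\perp .
$$
If $\varphi_j(x)=0$, take $\ell_j=0$. Otherwise take $\ell_3=\sqrt b$ and
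$$
\ell_1=\frac{\re\langle B(y),B(0)\rangle}{\sqrt{nd}\;\rho^{(d-1)/2}\,\|B(0)\|_F},\qquad
\ell_2=\frac{\sqrt a\,\re\langle H(y),H(0)\rangle}{\rho^{d/2}\,\|H(0)\|}.
$$
These are minorants by \eqref{eq:B} and (a). As $H$ is holomorphic, $\Lev\ell_2(x;v)=-\frac d2\ell_2(0)$. By \eqref{eq:B}, the coefficient of $|t|^2$ in $B(tv)w$ is $-d\,\langle w,v\rangle B(0)v$. Therefore
$$
\Lev\ell_1(x;v)=-\left(\frac{d-1}2+d\,\frac{\|B(0)v\|^2}{\|B(0)\|_F^2}\right)\ell_1(0),
$$
which proves the claim.

Let $\varphi=\varphi_1+\varphi_2+\varphi_3>0$ and $\ell=\varphi(x)^{-1/2}\sum_j\ell_j(0)\,\ell_j$. By the Cauchy--Schwarz inequality, $\ell\le\varphi^{1/2}$, with equality at $x$. Both functions are smooth, so
$$
\Lev(\varphi^{1/2})(x;v)\geq\Lev\ell(x;v)\geq-\tfrac{3d}2\,\varphi(x)^{1/2}.
$$
The function $s\mapsto s^{2p}$ is convex and increasing. Hence $\Lev(\varphi^p)(x;v)\geq-3pd\,\varphi(x)^p$, and $\varphi^p\in\Cone$. For the last assertion take $a=0$ and $p=1$, and let $b\to0$.
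\end{proof}

\begin{proof}[Proof of Proposition \ref{examples}]
(a) A matrix with $r$ orthonormal rows has $\mu_F^r(h,x)^2=r^2$ at every zero. This equals the lower bound in Theorem \ref{mixed}. The limit follows from $N=r(n+1)$.

(b) The form $h=x_0^2+\dots+x_n^2$ has $\|h\|^2=n+1$ and $\|Dh(x)\|^2=4$. So $\muav(h)=(n+1)/2$, which again equals the lower bound in Theorem \ref{mixed}. Here $N-1=n(n+3)/2$.

(c) Let $W$ be an $n\times(n+1)$ matrix with orthonormal rows whose kernel is spanned by $(1,\dots,1)$. Put $h(x)=W(x_0^d,\dots,x_n^d)^{\mathsf T}$, so that $\|h\|^2=n$. At a zero all the $x_j^d$ are equal, and hence $|x_j|^2=1/(n+1)$. So the $n$ singular values of $Dh(x)=d\,W\diag(x_j^{d-1})$ all equal $d(n+1)^{-(d-1)/2}$. This gives $\muav(h)=n^2(n+1)^{d-1}/d$. On the other hand, $\Mean\sim n^{d+2}/d!$ for fixed $d$.

(d) Put $L=\binom{n-1+d}d/(n-1)\geq1$. By \eqref{eq:mean}, there is a nonsingular form $g(x_0,\dots,x_{n-1})$ of degree $d$ with $\|g\|=1$ and $\mu^{1,2}_{F,Av}(g)\le L$. For $h=(L^{-1/4}x_n,\,g)$ the two rows of $Dh(x)$ are orthogonal, so
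$$
\muav(h)\le(L^{-1/2}+1)(L^{1/2}+L)\le4L .
$$
Since $\Mean\geq2\binom{n+d}d/(n-1)=2L(n+d)/n$, the result follows.
\end{proof}

\end{document}
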